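# How Many States Must an Adversary Hold? Two Actions versus Three in Cost Falsification

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks at how many states an adversary must falsify the cost signal in order to dictate the policy of a $Q$-learning agent. The answer changes abruptly between two actions and three. With two actions, there are environments of every size in which any target policy can be installed by changing one cost entry. With three or more actions, a set of states from which every policy can be installed must contain at least half of the $S$ states, and this bound is exact. Our main result shows that the obstruction affects almost all targets, even if the adversary selects the states after seeing the target. In every environment with $A\ge3$ actions, all but an exponentially small fraction of the policies require falsification at more than $S/250$ states. The constant improves to the optimal value $1/2$ as $A\to\infty$. The bounds hold for all transition kernels, discount factors and true costs, and for falsifications of any magnitude.

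## 1 Introduction

A reinforcement learning (RL) agent learns what to do from the costs reported to it, so whoever controls those reports can influence its behavior. This control is often local. A spoofing device covers only part of the area in which a vehicle moves, and a tampered gauge may misreport only certain water levels. The damage need not be local, because the Bellman equation carries a false cost back to the states that lead to it.

Huang and Zhu [1] studied an adversary confined to a subset of the states. They gave a linear condition under which it can install a given target policy whatever the true cost is. In their reservoir example, one state is enough for the chosen target. How far can this go? Can a few states give the adversary a free choice among all policies, or at least among most of them? Counting attacks does not settle the matter, since one real number can encode a whole policy.

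In this paper, we show that one state can suffice when there are two actions, whereas a constant fraction of the states is necessary when there are three or more. Our contributions are the following.

1. We find the least number of compromised states from which every policy can be attainable. It is $1$ for $A=2$ and $\lceil S/2\rceil$ for $A\ge3$. If the attack must be possible for every true cost, the numbers are $2$ and $\lfloor S/2\rfloor+1$ (Theorem 1).
2. We bound the fraction of policies attainable from any minority of the states. The bound has the optimal order in $A$, and for small minorities it is exponentially small in $S$ for every $A\ge3$ (Theorem 2).
3. We prove that almost every target requires a linear number of falsified states, even if these are chosen to suit the target (Theorem 3).

### 1.1 Related Works

The condition of [1] for attacks on a subset of states also appears in [2]. Subsequent work bounds the norm of the falsification needed for a given target [3,4], gives feasibility and infeasibility results for bounded attacks [5,6], and characterizes attackability in linear MDPs [7]. We know of no earlier lower bound on the number of falsified states that grows with $S$ and holds in every MDP.

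The closest mathematical results concern projections of products of simplices. A deformed cube can keep all of its vertices under projection to a plane, as in the examples of Murty [8] and Goldfarb (see [9]). Sanyal [10], Rörig and Sanyal [11], and Matschke, Pfeifle and Pilaud [12] developed a topological obstruction for larger simplices: a deformed product of $n$ simplices of dimension at least two needs $n+1$ dimensions to keep all of its vertices. Theorem 1 is the MDP counterpart of these facts. We prove it directly, but the underlying geometric dichotomy is theirs. Our construction adapts the folding of an interval by pairs of maxout units [14].

The topological obstruction guarantees that some vertex is lost. Theorems 2 and 3, our main results, show that almost all are lost. Sharp vertex counts are known for Minkowski sums [13,14], which correspond to the special case with no transitions between distinct protected states. In general, the Upper Bound Theorem [15] gives the correct order in $A$ for fixed $S$. However, for three or four actions and large $S$, its bound exceeds the total number of policies even with one compromised state. We use the hard Lefschetz theorem [17,18] instead. The idea of applying it to part of the boundary of a polytope goes back to Kalai [16].

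### 1.2 Organization of the Paper

Section 2 defines the attack models and expresses them as linear systems. Section 3 proves the three theorems. Section 4 works through a small example, and Section 5 states what remains open.

## 2 Preliminaries and Problem Formulation

### 2.1 Preliminaries

The environment is a Markov decision process (MDP) with states $\mathcal S=\{1,\dots,S\}$, actions $\mathcal A=\{a_1,\dots,a_A\}$, transition probabilities $p(i,j,a)$, true cost $c\in\mathbb R^{S\times A}$ and discount factor $\beta\in(0,1)$. We assume $S\ge3$ and $A\ge2$. A policy is a map $w:\mathcal S\to\mathcal A$.

A stealthy attack replaces $c$ by a fixed matrix $\tilde c$. With the usual tapering step sizes, $Q$-learning then converges almost surely [1, Lemma 1] to the unique solution $f(\tilde c)$ of
$$Q(i,a)=\tilde c(i,a)+\beta\sum_jp(i,j,a)\min_bQ(j,b).\tag{1}$$
The agent learns $w$ if $f(\tilde c)$ belongs to
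$$\mathcal V_w=\{Q:\ Q(i,w(i))<Q(i,a)\text{ for all }i\text{ and all }a\ne w(i)\}.$$

**Notations.** The vector $P_{ia}\in\mathbb R^S$ has entries $p(i,j,a)$, and $\mathbf 1_i$ is the $i$th unit vector. The transition matrix and cost vector of $w$ are $P_w$ and $c_w$. We write $h=\lceil S/2\rceil$ and $m=\lfloor S/2\rfloor$. A binomial random variable is denoted by $\mathrm{Bin}(n,q)$.

### 2.2 Attack Models

The adversary knows the MDP and holds a set $\mathcal S'$ of $k$ *compromised* states. The other $n=S-k$ states are *protected* and form the set $\mathcal U$. The *deficit* of the adversary is $u=\max(h-k,0)$.

**Definition 1.** A policy $w$ is *attainable* from $\mathcal S'$ if $f(\tilde c)\in\mathcal V_w$ for some $\tilde c$ that agrees with $c$ on $\mathcal U\times\mathcal A$. It is *enforceable* from $\mathcal S'$ if it is attainable for every true cost.

A stronger adversary selects $\mathcal S'$ after the target is known.

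**Definition 2.** The *attack size* $\kappa(w)$ is the least cardinality of a set from which $w$ is attainable.

A lower bound on $\kappa(w)$ also applies to the number of falsified state-action pairs, the combinatorial attack cost proposed in [1].

### 2.3 Certificates of Attainability

For $i\in\mathcal U$, $a\in\mathcal A$ and $V\in\mathbb R^S$, define
$$r_{ia}=(\beta P_{ia}-\mathbf 1_i,\ c(i,a))\in\mathbb R^{S+1},$$
$$g_V(i,a)=r_{ia}\cdot(V,1)=c(i,a)+\beta P_{ia}^TV-V(i).$$

**Lemma 1.** *A policy $w$ is attainable if and only if some $V\in\mathbb R^S$ satisfies*
$$g_V(i,w(i))=0,\qquad g_V(i,a)>0\qquad(i\in\mathcal U,\ a\ne w(i)).\tag{2}$$
*It is enforceable if and only if it is attainable when $c=0$.*

*Proof.* If $w$ is attained by $\tilde c$, the row minima of $f(\tilde c)$ satisfy (2). Conversely, given (2), put $\tilde c=c$ at protected states and
$$\tilde c(i,a)=V(i)-\beta P_{ia}^TV+\mathbb 1\{a\ne w(i)\}\qquad(i\in\mathcal S').$$
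Row $i$ of the matrix $Q(i,a)=\tilde c(i,a)+\beta P_{ia}^TV$ has minimum $V(i)$, reached only at $w(i)$. Hence $Q$ solves (1) and lies in $\mathcal V_w$.

Now let $V^0$ satisfy (2) for the zero cost. For any $c$, the vector $(I-\beta P_w)^{-1}c_w+\lambda V^0$ satisfies (2) when $\lambda$ is large. This proves the nontrivial direction of the last claim. ∎

We call $V$ a *certificate* for $w$. By the lemma, attainability depends only on the restriction of $w$ to $\mathcal U$. Two further properties will be used.

- **Independence.** The $\mathcal U$-coordinates of the $n$ vectors $r_{i,w(i)}$ form the invertible matrix $\beta(P_w)_{\mathcal U\mathcal U}-I$. In particular, these vectors are linearly independent.
- **Stability.** A certificate survives any sufficiently small perturbation of the vectors $r_{ia}$. Indeed, keep $V$ fixed on $\mathcal S'$ and solve the equalities of (2) for its other coordinates. The solution varies continuously, so the strict inequalities persist.

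*Remark 1.* For $c=0$, substituting $V=(I-\beta P_w)^{-1}(x,0)$ with $x\in\mathbb R^{\mathcal S'}$ turns (2) into the condition $Hx<0$ of [1, Theorem 3]. That condition is therefore equivalent to enforceability.

## 3 Analysis of Attacks on a Subset of States

### 3.1 Construction of Vulnerable Environments

A *program* has real inputs $y_1,\dots,y_k$ and lines
$$y_i=\min_{a\in\mathcal A}\ell_{ia}(y_1,\dots,y_{i-1}),\qquad i=k+1,\dots,S,$$
where the $\ell_{ia}$ are arbitrary affine functions. It *selects* $w:\{k+1,\dots,S\}\to\mathcal A$ if, for some input, the minimum in each line $i$ is reached only at $w(i)$. Coefficients may have either sign, so maxima may be used in place of minima.

**Lemma 2.** *For every program and every $\beta\in(0,1)$, there is an MDP with $\mathcal S'=\{1,\dots,k\}$ in which each policy whose restriction is selected can be attained by changing one cost entry per compromised state. If all $\ell_{ia}$ are linear, the true cost vanishes at the protected states.*

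*Proof.* Put $V(i)=y_i$ for $i\le k$. For $i>k$, put successively
$$V(i)=\varepsilon_i\Big(y_i+M_i\sum_{j<i}V(j)\Big),\qquad\varepsilon_i>0.$$
This linear change of variables is triangular and invertible. Thus, before choosing $M_i$ and $\varepsilon_i$, we can write $\ell_{ia}=\gamma_{ia}+\sum_{j<i}\lambda_{iaj}V(j)$. Take $M_i$ large and then $\varepsilon_i$ small, so that for all $a$
$$b_{iaj}:=\varepsilon_i(\lambda_{iaj}+M_i)\ge0,\qquad b_{ia}:=\sum_{j<i}b_{iaj}\le\beta.$$

With $\tau_{ia}=(1-\beta)/(1-b_{ia})$, define
$$c(i,a)=\tau_{ia}\varepsilon_i\gamma_{ia},\qquad p(i,j,a)=\tau_{ia}b_{iaj}/\beta\quad(j<i).$$
These probabilities sum to at most one because $b_{ia}\le\beta$. Assign the remainder to $p(i,i,a)$. Then $\beta p(i,i,a)-1=-\tau_{ia}$, and hence
$$g_V(i,a)=\tau_{ia}\Big(\varepsilon_i\gamma_{ia}+\sum_{j<i}b_{iaj}V(j)-V(i)\Big)=\tau_{ia}\varepsilon_i(\ell_{ia}-y_i).$$
An input that selects $w$ therefore gives a certificate for $w$.

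Fix one such input for each selected $w$. Make each compromised state $s$ absorbing, with true costs exceeding $(1-\beta)y_s$ for all of these finitely many inputs. The adversary sets $\tilde c(s,w(s))=(1-\beta)y_s$. Conditions (2) then hold for $\tilde c$ at all states, so $f(\tilde c)\in\mathcal V_w$. ∎

**Proposition 1.** *For all $S,A,\beta$ and $1\le k<S$, there is an MDP in which a fraction at least $(2/A)^u$ of the policies is attainable from a fixed set of $k$ states. One changed entry per compromised state suffices.*

*Proof.* Let $O=\{-A+1,-A+3,\dots,A-1\}$ and $E=\{-A+2,-A+4,\dots,A-2\}$. A *fold* of a variable $t$ consists of two lines, each with $A$ options:
$$\phi=\max_{o\in O}(2ot-o^2),\qquad\psi=\max\Big\{\frac{\phi}{A-1}-A,\ \max_{e\in E}(2et-e^2-\phi)\Big\}.$$
Let $t$ lie in one of the $2A$ open intervals between consecutive integers of $[-A,A]$. One endpoint is some $o\in O$, and the other is some $e\in E\cup\{\pm A\}$. Put $\rho=|t-o|\in(0,1)$. Then $\phi=t^2-\rho^2$, with unique maximizer $o$. In the second line, an option $e'\in E$ has value $\rho^2-(t-e')^2$.

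- If $e\in E$, the unique best option in $E$ is $e$, with value $2\rho-1$. The first option is below $-1$, because $\phi<(A-1)^2$.
- If $e=\pm A$, then $\phi=(A-1)^2+2(A-1)\rho$, so the first option equals $2\rho-1$. All options in $E$ are at most $\rho^2-(1+\rho)^2<-1$.

The $2A$ intervals thus select distinct pairs of options, and $t\mapsto A\psi$ maps each interval onto $(-A,A)$.

Apply $u$ folds in succession to the first input, passing $A\psi$ from each fold to the next. There remain $n-2u\le k$ lines. Let each of them compute $\phi$ of a different variable, chosen from the output of this chain and the other $k-1$ inputs. Their options can be selected independently. The program selects at least $(2A)^uA^{n-2u}=(2/A)^uA^n$ restrictions, and Lemma 2 applies. ∎

The fraction in Proposition 1 equals one when $A=2$ or $u=0$. We next show that no MDP reaches fraction one in any other case.

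### 3.2 When Is Every Policy Attainable

**Theorem 1.** *Fix $S,A,\beta$ and $1\le k<S$.*

*(a) There is an MDP in which every policy is attainable from one set of $k$ states if and only if $A=2$ or $k\ge S/2$.*

*(b) There is an MDP in which every policy is enforceable from one set of $k$ states if and only if either $A=2$ and $k\ge2$, or $k>S/2$.*

*Proof.* Sufficiency in (a) is Proposition 1. For (b), we have $k\ge2$, and either $A=2$ or $k-1\ge n$. The construction above gives a program with $k-1$ inputs and $n$ lines that selects every restriction. Multiply its constant terms by a new input. The resulting program is linear, and it still selects every restriction when the new input equals one. Lemmas 2 and 1 complete the argument.

For necessity, let $A\ge3$ and consider the $3n$ vectors $r_{ia}$ with $a\in\{a_1,a_2,a_3\}$. In (a), suppose $k<S/2$. Their rank is then at most $S+1\le2n$. In (b), suppose $k\le S/2$ and take $c=0$. Their rank is then at most $S\le2n$. In both cases the space
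$$Z=\Big\{\lambda\in\mathbb R^{3n}:\ \sum_{i,a}\lambda_{ia}r_{ia}=0\Big\}$$
has dimension at least $n$.

The median of three numbers is a continuous odd function. By the Borsuk–Ulam theorem, there is a unit vector $\lambda\in Z$ whose triples $(\lambda_{ia_1},\lambda_{ia_2},\lambda_{ia_3})$ have median zero at $n-1$ of the protected states. After changing the sign of $\lambda$ if necessary, the remaining median is nonnegative. Let $w(i)$ index a smallest entry of the $i$th triple. Then $\lambda_{ia}\ge0$ whenever $a\ne w(i)$.

If $w$ had a certificate $V$, we would have
$$0=\sum_{i,a}\lambda_{ia}g_V(i,a)=\sum_{i,\ a\ne w(i)}\lambda_{ia}g_V(i,a).$$
This forces $\lambda_{ia}=0$ for all $a\ne w(i)$. Then $\lambda$ is a nonzero dependence among the vectors $r_{i,w(i)}$, contrary to independence.

It remains to exclude $A=2$, $k=1$ in (b). Take $c=0$. On $\mathcal U$, a certificate solves the contraction equation $V(i)=\min_a\beta P_{ia}^TV$. It is therefore determined by its value at the compromised state. That value cannot be zero, since $V=0$ violates (2), so it can be scaled to $\pm1$. At most two of the $2^{S-1}\ge4$ restrictions are enforceable. ∎

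*Remark 2.* By stability, the positive statements of Theorem 1 hold on open sets of MDPs. In particular, they hold for some MDPs whose transition probabilities are all positive.

### 3.3 How Many Policies Are Attainable from a Minority

Theorem 1 exhibits one unattainable policy, which is a weak guarantee for the agent. To show that most policies are unattainable, we use two published results.

**Fact A** (hard Lefschetz theorem [17,18]). *Let $z_1,\dots,z_L$, with $L>D$, be points in general position in a $D$-dimensional affine space, and let $\Gamma$ be their convex hull. In $\mathbb R[X_1,\dots,X_L]$, let $\mathcal I$ be the ideal generated by the products $\prod_{l\in T}X_l$ for which $T\neq\emptyset$ and $\{z_l:l\in T\}$ is not the vertex set of a proper face of $\Gamma$. Let $\Theta$ be the ideal generated by the forms $\sum_l\varphi(z_l)X_l$, where $\varphi$ ranges over affine functions. Then every homogeneous polynomial of degree greater than $D/2$ lies in $\mathcal I+\Theta$.*

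To obtain this from the usual formulation, place the origin inside $\Gamma$ and take the quotient by $\mathcal I$ and the forms with linear $\varphi$. This quotient vanishes above degree $D$. For $D/2<j\le D$, multiplication by $(\sum_lX_l)^{2j-D}$ maps its degree $D-j$ part onto its degree $j$ part. Finally, $\sum_lX_l\in\Theta$.

**Fact B** ([19, Chapters II–III]). *Take variables $X_{ia}$ for $i\in\mathcal U$ and $a\in\mathcal A$. Let $\mathcal J$ be the ideal generated by all $X_{ia}X_{ib}$ with $a\ne b$. Let $\theta_1,\dots,\theta_n$ be linear forms such that, for every $w$, their coefficients on the variables $X_{i,w(i)}$ form an invertible matrix. Then the degree $j$ part of $\mathbb R[X]/(\mathcal J+(\theta_1,\dots,\theta_n))$ has dimension $\binom nj(A-1)^j$.*

Here $\mathbb R[X]/\mathcal J$ is the face ring of a join of $n$ sets of $A$ points. It is Cohen–Macaulay, with Hilbert series $(1+(A-1)t)^n/(1-t)^n$. The hypothesis is the Kind–Kleinschmidt criterion for a linear system of parameters, so taking the quotient multiplies the series by $(1-t)^n$.

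**Theorem 2.** *In every MDP, the fraction of policies attainable from a set of $k$ states, where $1\le k<S/2$, is at most*
$$\binom{h+1}{k+1}\,\Pr\big[\mathrm{Bin}(n,1/A)\ge u\big].\tag{3}$$

*Proof.* Let $W\subseteq\mathcal A^{\mathcal U}$ be the set of attainable restrictions, and note that $n=m+u$. We bound the dimension of the space $\mathbb R^W$ of real functions on $W$.

*Step 1: attainable policies are faces.* For $w\in\mathcal A^{\mathcal U}$, let $\xi^w\in\mathbb R^{\mathcal U\times\mathcal A}$ be the vector supported on the pairs $(i,w(i))$ that solves
$$\sum_{i,a}r_{ia}(l)\,\xi^w_{ia}=-1\qquad(l\in\mathcal U).\tag{4}$$
Its entries on these pairs are those of $(I-\beta(P_w)_{\mathcal U\mathcal U}^T)^{-1}(1,\dots,1)^T$. They are discounted visit counts, and each is at least one.

All vectors $r_{ia}$ lie in the $S$-dimensional affine hyperplane
$$\Pi=\{z\in\mathbb R^{S+1}:\ z(1)+\dots+z(S)=\beta-1\},$$
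which avoids the origin. Perturb them within $\Pi$ into general position, and redefine $\xi^w$ by (4). A small enough perturbation preserves the independence property, the positivity of all $\xi^w_{i,w(i)}$, and the existence of a certificate for each $w\in W$. We work with the perturbed vectors from now on.

Since $nA\ge2n\ge S+1$, their convex hull $\Gamma$ is a simplicial $S$-polytope. A certificate for $w\in W$ gives a linear function that vanishes at the points $r_{i,w(i)}$ and is positive at the other $r_{ia}$. Hence the points $r_{i,w(i)}$ form the vertex set of a proper face, and so does every nonempty subset of them.

*Step 2: a filtration.* Let $F_j\subseteq\mathbb R^W$ consist of the functions $w\mapsto G(\xi^w)$, where $G$ is a polynomial of degree at most $j$. Put $F_{-1}=0$. The monomial $\prod_iX_{i,w(i)}$ is nonzero at $\xi^w$ and zero at every other $\xi^{w'}$. Therefore $F_n=\mathbb R^W$.

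Define
$$\theta_l=\sum_{i,a}r_{ia}(l)X_{ia},\qquad l=1,\dots,S+1.$$
At every $\xi^w$ with $w\in W$, the ideals $\mathcal I$ and $\mathcal J$ vanish, and $\theta_l=-1$ for $l\in\mathcal U$.

*Step 3: low degrees.* Evaluation maps the homogeneous polynomials of degree $j$ onto $F_j/F_{j-1}$. Its kernel contains the degree $j$ part of $\mathcal J$. It also contains $\theta_lG$ for $l\in\mathcal U$ and $G$ homogeneous of degree $j-1$, because this product takes the same values as $-G$. The forms $\theta_l$ with $l\in\mathcal U$ satisfy the hypothesis of Fact B by independence. Hence
$$\dim F_m\le\sum_{j=0}^m\binom nj(A-1)^j=A^n\Pr[\mathrm{Bin}(n,1/A)\ge u].$$

*Step 4: high degrees.* Since $\Pi$ avoids the origin, every affine function on $\Pi$ is the restriction of a linear function. Thus $\theta_1,\dots,\theta_{S+1}$ generate $\Theta$. By Fact A, a homogeneous polynomial of degree $j>m$ is congruent modulo $\mathcal I$ to $\sum_l\theta_lG_l$, with each $G_l$ homogeneous of degree $j-1$. Evaluation gives
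$$F_j\subseteq F_{j-1}+\sum_{l\notin\mathcal U}\theta_lF_{j-1}\qquad(j>m).$$
The last sum involves only $k+1$ forms. Applying this inclusion $u$ times shows that $F_n$ is spanned by products of elements of $F_m$ with monomials of degree at most $u$ in these forms. There are $\binom{u+k+1}{k+1}=\binom{h+1}{k+1}$ such monomials. Consequently,
$$|W|=\dim F_n\le\binom{h+1}{k+1}\dim F_m.$$
The attainable fraction is $|W|/A^n$, which gives (3). ∎

A union bound over sets of $u$ trials, and the inequality $(A-1)^j\le(A-1)^{S/2}$ for $j\le m$, give respectively
$$\Pr[\mathrm{Bin}(n,1/A)\ge u]\le\binom nuA^{-u},\tag{5}$$
$$\Pr[\mathrm{Bin}(n,1/A)\ge u]\le\Big(\frac A2\Big)^k\Big(\frac{2\sqrt{A-1}}{A}\Big)^S.\tag{6}$$

*Remark 3.* By (5) and Proposition 1, the order of (3) in $A$ is optimal for each $S$ and $k$. Bound (6) accounts for the change between two actions and three: the ratio $2\sqrt{A-1}/A$ equals one at $A=2$ and is less than one for every $A\ge3$.

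### 3.4 Choosing the States after the Target

The decay in Theorem 2 is fast enough to pay for every possible choice of compromised states.

**Theorem 3.** *In every MDP with $A\ge3$, a uniformly random policy $w$ satisfies*
$$\Pr\Big[\kappa(w)\le\frac S{250}\Big]\le Se^{-S/130},\qquad\Pr\Big[\kappa(w)\le\Big(\frac12-\frac2{\ln A}\Big)S\Big]\le e^{-S/5}.$$
*In the other direction, for all $S,A,\beta$ there is an MDP with $\kappa(w)\le\lceil S/2\rceil$ for every $w$. If $A=2$, there is one with $\kappa(w)\le1$ for every $w$.*

*Proof.* The last two statements follow from Proposition 1.

For each probability bound, let $k$ be the floor of the threshold. At most one policy has $\kappa(w)=0$, so for $k\le0$ the probability is at most $3^{-S}$ and the bound holds. Let $k\ge1$. A policy with $\kappa(w)\le k$ is attainable from some set of exactly $k$ states. By Theorem 2,
$$\Pr[\kappa(w)\le k]\le\binom Sk\binom{h+1}{k+1}\Pr[\mathrm{Bin}(n,1/A)\ge u].\tag{7}$$

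For the first bound, the binomial tail decreases with $A$, so we may apply (6) with $A=3$. From $h+1\le S$, $h-1\le S/2$ and $(k+1)!\ge2\,k!$, we get $\binom{h+1}{k+1}\le S(S/2)^k/k!$. Since $\binom Sk\le S^k/k!$ and $k!\ge(k/e)^k$, the right side of (7) is at most
$$S\Big(\frac{3e^2S^2}{4k^2}\Big)^k\Big(\frac89\Big)^{S/2}.$$
The middle factor increases with $k$ on $(0,S/250]$. The bound follows from
$$\frac1{250}\ln\frac{3e^2\,250^2}{4}-\frac12\ln\frac98<0.05103-0.05889<-\frac1{130}.$$

For the second bound, $u=h-k\ge2S/\ln A$. Use (5), together with $\binom Sk\binom nu\le3^S$ and $\binom{h+1}{k+1}\le2^S$. The right side of (7) is at most
$$6^SA^{-u}\le(6e^{-2})^S\le e^{-S/5}.\qquad∎$$

*Remark 4.* The theorem also limits approximate attacks. A certificate for $w'$ remains one for $w$ once the states where they disagree are declared compromised. Thus
$$\kappa(w)\le\kappa(w')+|\{i:w(i)\ne w'(i)\}|.\tag{8}$$
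For $A\ge3$ and almost every target, the number of falsified states plus the number of states at which the learned policy misses the target therefore exceeds $S/250$.

*Remark 5.* The constant cannot be $1/2$ when $A=3$. Take the two-action MDP of Theorem 3 and add a third action so expensive that one chosen certificate for each original policy remains valid. By (8), $\kappa(w)\le1+|\{i:w(i)=a_3\}|$, which is $(1/3+o(1))S$ for almost all $w$.

## 4 Numerical Example

Consider three states, two actions and $\beta=0.8$, with
$$P_{a_1}=\begin{bmatrix}1&0&0\\0&1&0\\0&1&0\end{bmatrix},\qquad P_{a_2}=\begin{bmatrix}1&0&0\\1&0&0\\0.25&0&0.75\end{bmatrix},\qquad c=\begin{bmatrix}10&10\\0&0\\0&-2.8\end{bmatrix}.$$
The adversary holds state 1 and reports a cost $z<10$ for the action it wants there. Then
$$V(1)=5z,\qquad V(2)=\min(0,4z),\qquad V(3)=\min\big(0.8V(2),\ 2.5z-7\big).$$
The actions learned at the protected states are as follows.

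| Reported cost | State 2 | State 3 |
|---|---|---|
| $z<-10$ | $a_2$ | $a_1$ |
| $-10<z<0$ | $a_2$ | $a_2$ |
| $0<z<2.8$ | $a_1$ | $a_2$ |
| $2.8<z<10$ | $a_1$ | $a_1$ |

Each of the eight policies is therefore attained by changing one entry.

Now add a third action. By Theorem 1, some policy is unattainable from state 1, however that action is defined. For instance, let $a_3$ at state 2 cost $-1$ and lead to states 1 and 2 with probabilities $0.25$ and $0.75$. Let $a_3$ at state 3 cost $4$ and lead to state 1. Direct substitution gives
$$2r_{2a_1}+2r_{2a_2}-4r_{2a_3}+r_{3a_1}-r_{3a_3}=0.$$
The only negative coefficients belong to $a_3$. As in the proof of Theorem 1, no falsification at state 1 makes the agent learn $a_3$ at both protected states.

The contrast grows with the environment. For $S=1000$ and two actions, Proposition 1 gives an MDP in which one state suffices for all $2^{1000}$ policies. For three actions, (6) and (7) show that in every MDP the fraction of policies with $\kappa(w)\le1$ is at most
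$$1000\binom{501}{2}\cdot\frac32\cdot\Big(\frac89\Big)^{500}<10^{-17}.$$

## 5 Conclusion and Future Work

We have determined how few compromised states can give an adversary a free choice of policy. With two actions, one state can be enough. With three or more, half of the states are needed to reach all policies, and a linear number is needed for almost every individual target. These are guarantees about most targets. A particular harmful policy must still be tested with the linear system (2).

The best constant in Theorem 3 for fixed $A\ge3$ remains open. For $A=3$, our results place it between $1/250$ and $1/3$. Another open problem is to choose a small set of protected states that excludes a given family of harmful policies.

## References

1. Y. Huang, Q. Zhu. Deceptive reinforcement learning under adversarial manipulations on cost signals. arXiv:1906.10571.
2. Y. Huang, Q. Zhu. Manipulating reinforcement learning: poisoning attacks on cost signals. arXiv:2002.03827.
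3. Y. Ma, X. Zhang, W. Sun, X. Zhu. Policy poisoning in batch reinforcement learning and control. arXiv:1910.05821.
4. A. Rakhsha, G. Radanovic, R. Devidze, X. Zhu, A. Singla. Policy teaching via environment poisoning: training-time adversarial attacks against reinforcement learning. arXiv:2003.12909.
5. X. Zhang, Y. Ma, A. Singla, X. Zhu. Adaptive reward-poisoning attacks against reinforcement learning. arXiv:2003.12613.
6. A. Rangi, H. Xu, L. Tran-Thanh, M. Franceschetti. Understanding the limits of poisoning attacks in episodic reinforcement learning. arXiv:2208.13663.
7. J. E. Aguilar Escamilla et al. When can you poison rewards? A tight characterization of reward poisoning in linear MDPs. arXiv:2604.10062.
8. K. G. Murty. Computational complexity of parametric linear programming. *Math. Programming* 19 (1980).
9. N. Amenta, G. M. Ziegler. Deformed products and maximal shadows of polytopes. *Contemp. Math.* 223 (1999).
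10. R. Sanyal. Topological obstructions for vertex numbers of Minkowski sums. arXiv:math/0702717.
11. T. Rörig, R. Sanyal. Non-projectability of polytope skeleta. arXiv:0908.0845.
12. B. Matschke, J. Pfeifle, V. Pilaud. Prodsimplicial-neighborly polytopes. arXiv:0908.4177.
13. K. Adiprasito, R. Sanyal. Relative Stanley–Reisner theory and upper bound theorems for Minkowski sums. *Publ. Math. IHÉS* 124 (2016).
14. G. Montúfar, Y. Ren, L. Zhang. Sharp bounds for the number of regions of maxout networks and vertices of Minkowski sums. arXiv:2104.08135.
15. P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika* 17 (1970).
16. G. Kalai. The diameter of graphs of convex polytopes and $f$-vector theory. In *Applied Geometry and Discrete Mathematics*, AMS (1991).
17. R. P. Stanley. The number of faces of a simplicial convex polytope. *Adv. Math.* 35 (1980).
18. P. McMullen. On simple polytopes. *Invent. Math.* 113 (1993).
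19. R. P. Stanley. *Combinatorics and Commutative Algebra*, 2nd ed. Birkhäuser (1996).
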